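\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\BB{\mathcal B}
\def\EE{\mathcal E}
\def\HH{\mathcal H}
\def\II{\mathcal I}
\def\LL{\mathcal L}
\def\XX{\mathcal X}
\def\Rran{\mathcal R^{\mathrm{ran}}}
\def\Rseq{\mathcal R^{\mathrm{seq}}}
\def\eop{\hfill$\Box$}

\begin{document}

\title{\Large\textbf{Nullclines and the Number of Experiments in\\ Kernel Ordinary Differential Equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel ordinary differential equation (ODE) models each derivative of a dynamic system by main effects and pairwise interactions in a tensor product Sobolev space of order $\beta$. One experiment shows an interaction only along a curve, however densely it is sampled. We ask how well $R$ experiments with random initial states determine the system on a whole box of states. The answer depends on the dynamics. Near any analytic system, the minimax squared error under dense sampling is of order $R^{-2\beta\kappa}$. If $q$ denotes the order of contact between the nullclines and the coordinate directions, then $\kappa=(q+2)/(q+1)$ for $q<\beta$, and $\kappa=1$ otherwise. Our bounds match up to constants, unless two variables can rest together whatever the others do, in which case they match up to a logarithmic factor. For networks of activators and inhibitors, $\kappa$ equals $2$, $3/2$ or $1$, according to a simple rule based on the network. For two-node networks we also find the rate of the best sequential design. An equilibrium slows random experiments to $R^{-2\beta}$, whereas the best design attains $R^{-3\beta}$.
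\end{abstract}

\noindent{\bf Key Words:} Experimental design; Local minimax rate; Nullcline; Ordinary differential equations; Smoothing spline analysis of variance.

\section{Introduction}

\noindent
Regulatory systems in biology are often studied by starting them from several states and recording how they evolve. The usual model for $R$ such experiments on $p$ variables is
\begin{equation}\label{eq:model}
\frac{dx^{(r)}(t)}{dt}=F(x^{(r)}(t)),\qquad y_i^{(r)}=x^{(r)}(i/n)+\epsilon_i^{(r)},\qquad i=1,\ldots,n,\quad r=1,\ldots,R,
\end{equation}
where $t\in[0,1]$ and the errors are independent $N(0,\sigma^2I_p)$ vectors. In the kernel ODE model of Dai and Li (2022), each coordinate of the unknown $F$ has the form
\begin{equation}\label{eq:anova}
F_j(x)=\theta_{j0}+\sum_k F_{jk}(x_k)+\sum_{k<l}F_{jkl}(x_k,x_l),
\end{equation}
with the interactions in tensor products of univariate smoothness spaces. Their theory measures the error along the observed trajectory, and their gene network application pools $R=4$ or $R=46$ experiments. To predict a new experiment, however, one needs $F$ away from the observed trajectories. An interaction $F_{jkl}$ is a surface, and the data show it along only $R$ curves. Some error therefore remains as $n\to\infty$. How large is it, and which features of the system govern it?

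Earlier work falls into three groups. The first treats structured nonparametric ODEs, either additive (Wu et al., 2014; Chen et al., 2017) or of the form \eqref{eq:anova}. It studies estimation and selection along the observed trajectories. The second treats unstructured vector fields. Sch\"otz (2024) and Sch\"otz and Siebel (2024) obtained bounds for isotropic H\"older classes. For densely sampled trajectories, these contain the power $2\beta$ of a covering radius, which is at best of order $R^{-2\beta/(p-1)}$ for $R$ curves of bounded length. Henneuse (2025) studied Lipschitz fields with random initial states, and Pan and B\"olcskei (2026) gave stability and sample complexity bounds. The third group concerns approximation from curves. It includes blending interpolation from lines parallel to the axes (Gordon, 1971) and mobile sampling of bandlimited fields (Unnikrishnan and Vetterli, 2013). There the observer chooses the curves, whereas in \eqref{eq:model} the unknown function draws them. To our knowledge, the question above has not been studied for the model \eqref{eq:anova}.

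In this article, we answer it locally around every analytic system, for fixed $p$. First, we show that the remaining squared error is of order $R^{-2\beta\kappa}$, where $\kappa\in[1,2]$ is given by a formula in terms of the nullclines $\{F_k=0\}$. The exponent can be twice the value suggested by the spacing of the curves in a coordinate plane. Second, we express $\kappa$ through the regulatory network. A variable with two other regulators never slows the rate, while a variable with one or none can. Third, we study what is gained by choosing the initial states. Nothing is gained when $\kappa=2$. In a two-node network with an equilibrium, the gain is a factor of order $R^{\beta}$.

Our estimator is a stochastic gradient method on a growing sieve, as in Zhang and Simon (2022), built on a hyperbolic cross (D\~ung et al., 2018). The use of fresh samples to avoid logarithmic oversampling goes back to Krieg (2019); see also Gruhlke et al.\ (2024). We control the derivative of the noise by integration by parts, as in Brunel et al.\ (2014). Our design follows the principle of Christoffel sampling (Cohen and Migliorati, 2017; Adcock et al., 2023). The new ingredients are a sharp bound on how much of a function in the sieve one trajectory can carry, and separate weights for each pair of variables, which remove the slow passages that are harmless.

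Section \ref{sec:model} sets up the problem and defines the contact order. Section \ref{sec:est} gives the estimator, and Section \ref{sec:theory} the results. Section \ref{sec:app} works out the two examples of Dai and Li (2022), and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Kernel ODE with Multiple Experiments}\label{sec:model}

\subsection{Motivating example}\label{sec:motiv}

\noindent
For an integer $q\ge0$, consider
\begin{equation}\label{eq:toy}
\dot x_1=(x_2-1/2)^q,\qquad \dot x_2=1.
\end{equation}
Take a rectangle with sides $\tau^{q+1}$ and $\tau$, centered on the line $x_2=1/2$. A random trajectory enters it with probability of order $\tau^{q+1}$. Thus $R$ trajectories are likely to miss a rectangle with area of order $R^{-(q+2)/(q+1)}$. A bump of unit tensor product Sobolev norm on a rectangle can have squared $L_2$ norm of order $(\text{area})^{2\beta}$, whatever the shape of the rectangle. This suggests the rate $R^{-2\beta(q+2)/(q+1)}$.

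It is not evident that such bumps are the only obstacle. Let $q=0$, and start the experiments on the boundary of the unit square, with the values of $x_1(0)-x_2(0)$ at consecutive multiples of $2/R$. The trajectories cover the square evenly. Yet
\[
R^{-\beta}\{\cos(\pi Rx_1)-\cos(\pi Rx_2)\}
\]
has bounded Sobolev norm and vanishes on all of them. This regular design therefore has squared error at least of order $R^{-2\beta}$. We show that random initial states attain $R^{-4\beta}$.

\subsection{Local minimax risk}

\noindent
Fix integers $p\ge2$ and $\beta\ge2$, and $\sigma>0$. We use three closed boxes $Q\subset\II\subset\XX$ in $\R^p$, each in the interior of the next. The system is defined on $\XX$, experiments start in $\II$, and $F$ is to be estimated on $Q$. After rescaling the coordinates, $Q=[0,1]^p$. Let $\HH$ consist of the functions $g$ on $\XX$ of the form \eqref{eq:anova} with
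\[
\|g\|_\HH^2=\sum_{\alpha\in\{0,\ldots,\beta\}^p}\|\partial^\alpha g\|^2_{L_2(\XX)}<\infty.
\]
Up to an equivalent norm, this is the smoothing spline ANOVA space with Sobolev marginals of order $\beta$ (Lin, 2000).

For a reference system $F^0\in\HH^p$ and a fixed radius $\delta>0$, let
\[
\BB=\Big\{F\in\HH^p:\max_j\|F_j-F_j^0\|_\HH\le\delta\Big\}.
\]
In a \emph{random design}, the initial states are independent of each other and of the errors. They have a fixed density $\pi$ on $\II$, bounded above and away from zero. The minimax risk is
\[
\Rran(n,R)=\inf_{\widehat F}\sup_{F\in\BB}\E\int_Q|\widehat F(x)-F(x)|^2dx,
\]
where $\widehat F$ may use the observations and the initial states. In a \emph{sequential design}, each initial state is chosen in $\II$ from the earlier data, possibly with randomization. We write $\Rseq(n,R)$ for the risk when the infimum also runs over these designs.

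\subsection{Contact order}

\noindent
For an ordered pair $k\ne l$ and $z\in[0,1]^2$, define the slice
\[
S_{kl}(z)=\{x\in\XX:x_k=z_1,\ x_l=z_2\}.
\]
It is a single point if $p=2$. We call the slice \emph{stationary} if both $F^0_k$ and $F^0_l$ vanish identically on it, and then set $q_{kl}(z)=\infty$. Otherwise, set
\[
q_{kl}(z)=\inf\{i\ge0:\partial_l^iF_k^0\text{ does not vanish identically on }S_{kl}(z)\},
\]
with $\inf\emptyset=\infty$. Thus $q_{kl}(z)\ge1$ means that the nullcline of $x_k$ contains the whole slice. Larger values measure its contact with the direction of $x_l$. The function $q_{kl}$ is upper semicontinuous, so it attains its supremum. The \emph{contact order} and the associated exponent are
\begin{equation}\label{eq:kappa}
q=\max_{k\ne l}\max_{z\in[0,1]^2}q_{kl}(z),\qquad
\kappa=\begin{cases}(q+2)/(q+1),&q<\beta,\\ 1,&q\ge\beta.\end{cases}
\end{equation}
The system \eqref{eq:toy} has contact order $q$, so every value occurs.

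\section{Estimation}\label{sec:est}

\subsection{Estimation procedure}

\noindent
Fix a small $\eta>0$ such that $Q^+=[-\eta,1+\eta]^p$ lies in the interior of $\II$. Take a compactly supported orthonormal wavelet basis of $L_2(\R)$ of class $C^{\beta+1}$ (Daubechies, 1992), starting at a resolution where all supports are shorter than $\eta/2$. The scaling functions form level $0$, and the successive generations of wavelets form levels $1,2,\ldots$. Scaling functions reproduce constants. Hence some finite combination $\chi_1$ of them equals one on $[0,1]$ and vanishes outside $[-\eta/2,1+\eta/2]$. We keep only the basis functions whose supports meet the latter interval. Put $\chi(x)=\prod_k\chi_1(x_k)$.

A tensor product of these basis functions is supported in $Q^+$ and has a level vector $m=(m_1,\ldots,m_p)$. Write $|m|=\sum_km_k$. For $M\ge1$, let $\Psi_M$ contain the products for which $2^{|m|}\le M$ and $m$ has at most two nonzero entries. Let $V_M$ be their span. Assign each such $m$, once and for all, to an unordered pair $u=\{k,l\}$ outside which its entries vanish. This splits $\Psi_M$ into sets $\Psi_M^u$, and each $g\in V_M$ into orthogonal parts $g_u$.

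From each experiment we form two curves. The curve $\widehat x$ is the least squares fit to the odd-indexed observations by splines of degree $\beta$ with $\lceil n^{1/(2\beta+3)}\rceil$ equal pieces. The curve $\widetilde y$ is the piecewise linear interpolant of the even-indexed observations, continued by constants to the ends of $[0,1]$.

Fix $j$. We estimate $f=\chi F_j$, which equals $F_j$ on $Q$, by one pass through the experiments. Start from $\widehat f_0=0$, and use the curves of experiment $r$ to compute
\begin{equation}\label{eq:update}
\widehat f_r=\widehat f_{r-1}+\frac Ar\sum_u\sum_{\psi\in\Psi^u_{M_r}}
\Big\langle (w_u\psi)(\widehat x),\ \chi(\widehat x)\widetilde y_j'-\widehat f_{r-1}(\widehat x)\Big\rangle_*\,\psi .
\end{equation}
Here
\[
\langle g,h\rangle_*=v(x^{(r)}(0))\int_0^1t(1-t)g(t)h(t)dt,
\]
the weights $v$ and $w_u$ take values in $[0,1]$, and $A$ is a large constant. Put
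\[
\varepsilon_n=n^{-\frac{2\beta+2}{2\beta+3}},\qquad M_*=\min\Big\{(nR)^{\frac1{2\beta+3}},\ \varepsilon_n^{-\frac1{2\beta}}\Big\}.
\]
Given a continuous increasing function $K$ with $K(1)=1$, the sieve size $M_r$ is the largest $M\in[1,M_*]$ with $K(M)\le r/A^2$. No update is made while $r<A^2$. The estimate $\widehat F_j$ is the restriction of $\widehat f_R$ to $Q$.

\subsection{Choice of the weights}\label{sec:weights}

\noindent
For a random design, take $v=1$. If there is a stationary slice, take $w_u=1$ and $K(M)=M(1+\log M)$. Otherwise take $K(M)=M^{1/\kappa}$, and define $w_u$ as follows. Let $\LL_Fg=F\cdot\nabla g$, so that $\LL_F^iF_k$ is the time derivative of $x_k$ of order $i+1$. For $u=\{k,l\}$, put
\[
D_u^F=\begin{cases}
|F_l|\sum_{i=0}^q|\LL_F^iF_k|+|F_k|\sum_{i=0}^q|\LL_F^iF_l|,&q<\beta,\\
|F_k|+|F_l|,&q\ge\beta,
\end{cases}
\]
and let $w_u=\min\{1,(2D_u^{F^0}/s-1)_+\}$ for a small constant $s>0$. This weight discards the states at which the pair $u$ moves more slowly than the contact order forces it to. It has to depend on $u$, because the states discarded for one pair can contain an entire slice of another pair.

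\section{Theoretical Properties}\label{sec:theory}

\noindent
The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The system $F^0\in\HH^p$ is real analytic on a neighborhood of $\XX$. Its solutions started in $\II$ stay in the interior of $\XX$ for $0\le t\le1$.
\end{assumption}

\noindent
Only the center of $\BB$ is analytic. Its other members have Sobolev smoothness. Each result below holds for every sufficiently small fixed $\delta>0$ and all sufficiently large $n$ and $R$, with positive constants $c,C$ that do not depend on $n$ or $R$. The effect of the measurement errors is collected in
\[
\EE_{n,R}=(nR)^{-\frac{2\beta}{2\beta+3}}+n^{-\frac{2\beta+2}{2\beta+3}}.
\]

\begin{theorem}[Optimal rate for random experiments]\label{thm:1}
Let $\kappa$ be given by \eqref{eq:kappa}. If $F^0$ has no stationary slice, then
\[
cR^{-2\beta\kappa}\le\Rran(n,R)\le C\big(R^{-2\beta\kappa}+\EE_{n,R}\big).
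\]
If it has a stationary slice, then
\[
cR^{-2\beta}\le\Rran(n,R)\le C\big\{(R/\log R)^{-2\beta}+\EE_{n,R}\big\}.
\]
The estimator of Section \ref{sec:est} attains the upper bounds. The lower bounds hold even if the whole trajectories are observed without error.
\end{theorem}

\noindent
We make three remarks. First, $\EE_{n,R}\le 2R^{-2\beta\kappa}$ when $n\ge R^{(2\beta+3)\kappa-1}$. Beyond this point, more time points do not improve the rate. Without stationary slices, the number of experiments needed for a root mean squared error $\epsilon$ is of exact order $\epsilon^{-1/(\beta\kappa)}$.

Second, an equilibrium of the full system need not slow the rate. An interaction $F_{jkl}$ at $z$ can be learned from any part of the slice $S_{kl}(z)$. Slow motion matters only if it occurs on the whole slice.

Third, the exponent drops to $\kappa=1$ at $q=\beta$. A contact of this order can be flattened by an arbitrarily small perturbation in $\HH$. The ball $\BB$ then contains a system in which one variable stays constant along part of a trajectory.

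We next read the exponent from the regulatory network. Say that $F^0$ is \emph{signed} if each $\partial_lF_k^0$ with $l\ne k$ either vanishes identically or has no zero in $Q$. In the second case $l$ is an \emph{external regulator} of $k$. Say that $k$ \emph{stalls} at $x\in Q$ if $F_k^0(x)=0$.

\begin{corollary}[Exponent of a signed network]\label{cor:1}
Suppose that $F^0$ is signed.
\begin{itemize}
\item[(a)] If every node that stalls in $Q$ has at least two external regulators, then $\kappa=2$.
\item[(b)] If some node stalls in $Q$ and has no external regulator, then $\kappa=1$. The same holds if two nodes stall at a common point of $Q$ and each is the only external regulator of the other.
\item[(c)] In all other cases, $\kappa=3/2$.
\end{itemize}
\end{corollary}

The first term of $\EE_{n,R}$ has the exponent of derivative estimation (Stone, 1982), which is known for scalar ODEs from Paul et al.\ (2016). For completeness, we show that it is also needed locally, under a condition that holds for every nonzero planar system.

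\begin{proposition}\label{prop:1}
Suppose that some $F_k^0$ is not identically zero and has the form $\sum_{l\ne k}g_l(x_k,x_l)$. Then $\Rran(n,R)\ge\Rseq(n,R)\ge c(nR)^{-2\beta/(2\beta+3)}$.
\end{proposition}

\noindent
The second term of $\EE_{n,R}$ is at most the first when $n\ge R^\beta$. In that range, systems that satisfy this condition and have no stationary slice obey
\begin{equation}\label{eq:full}
\Rran(n,R)\asymp R^{-2\beta\kappa}+(nR)^{-\frac{2\beta}{2\beta+3}}.
\end{equation}

Finally, we turn to designed experiments.

\begin{assumption}\label{as:2}
We have $p=2$, the derivatives $\partial_2F_1^0$ and $\partial_1F_2^0$ have no zero in $Q$, and the Jacobian of $F^0$ is invertible at each equilibrium in $Q$.
\end{assumption}

\begin{theorem}[Optimal rate for designed experiments]\label{thm:2}
\hfill
\begin{itemize}
\item[(a)] For every $F^0$, $\Rseq(n,R)\ge cR^{-4\beta}$.
\item[(b)] If Assumption \ref{as:2} holds and a nullcline meets the interior of $Q$, then
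\[
cR^{-3\beta}\le\Rseq(n,R)\le C\big(R^{-3\beta}+\EE_{n,R}\big).
\]
\item[(c)] If Assumption \ref{as:2} holds and $Q$ contains an equilibrium, then
\[
cR^{-2\beta}\le\Rran(n,R)\le C\big(R^{-2\beta}+\EE_{n,R}\big).
\]
\end{itemize}
\end{theorem}

\noindent
By (a), random initial states give the best possible exponent when $q=0$. By (b) and (c), design in a two-node network removes the loss caused by an equilibrium, but not the loss caused by a nullcline. Two stages suffice. The first locates the equilibria. The second draws initial states with density proportional to the distance from them raised to the power $-2/3$.

\section{Application to Two Biological Systems}\label{sec:app}

\subsection{Enzymatic regulatory network}

\noindent
The negative feedback loop of Ma et al.\ (2009), with a fixed input and positive constants, is
\begin{align*}
\dot x_1&=a_1\frac{1-x_1}{1-x_1+C_1}-a_2\frac{x_1}{x_1+C_2},\\
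\dot x_2&=a_3\frac{(1-x_2)x_3}{1-x_2+C_3}-a_4\frac{x_2}{x_2+C_4},\\
\dot x_3&=a_5\frac{x_1(1-x_3)}{1-x_3+C_5}-a_6\frac{x_2x_3}{x_3+C_6}.
\end{align*}
The open unit cube is invariant. Let $Q$ be any closed box inside it, before rescaling. The system is signed, and its nodes have $0$, $1$ and $2$ external regulators. The function $F_3^0$ vanishes on no slice, and $F_2^0$ vanishes on no slice $S_{12}(z)$, so no slice is stationary. Proposition \ref{prop:1} applies, and \eqref{eq:full} holds.

By Corollary \ref{cor:1}, the first term of \eqref{eq:full} is $R^{-2\beta}$ if $Q$ meets the plane on which $x_1$ is at its steady state. Otherwise it is $R^{-3\beta}$ if $Q$ meets the nullcline of $x_2$, and $R^{-4\beta}$ if it does not. The nullcline of the output $x_3$ has no effect on the rate.

\subsection{Lotka--Volterra equations}

\noindent
The predator and prey system
\[
\dot x_1=x_1(\alpha_1-\alpha_2x_2),\qquad \dot x_2=x_2(\alpha_3x_1-\alpha_4),
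\]
with positive constants, satisfies Assumption \ref{as:2} on every box in the open positive quadrant. Theorems \ref{thm:1} and \ref{thm:2} give the following exact orders for $n\ge R^{4\beta+5}$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Position of $Q$&Random design&Best design\\
\midrule
Meets no nullcline&$R^{-4\beta}$&$R^{-4\beta}$\\
Interior meets a nullcline; no equilibrium in $Q$&$R^{-3\beta}$&$R^{-3\beta}$\\
Interior contains the equilibrium&$R^{-2\beta}$&$R^{-3\beta}$\\
\bottomrule
\end{tabular}
\end{center}
The last row applies to any box containing a full population cycle. For $\beta=2$, an error $\epsilon$ then requires of order $\epsilon^{-1/2}$ random experiments, but only $\epsilon^{-1/3}$ designed ones.

\section{Conclusion and Discussion}\label{sec:disc}

\noindent
We have shown that the number of experiments needed to learn a kernel ODE is governed by the contact order of its nullclines. Systems with the same dimension and smoothness can need numbers of experiments that differ by a square.

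Several questions remain open. Our constants depend on $p$, and we have not treated sparse systems with growing $p$. The estimator uses $\beta$ and the center $F^0$ for its tuning, as the local formulation permits. We do not know whether a fully data-driven method, such as the penalized estimator of Dai and Li (2022), attains the same rates. A logarithmic gap remains for stationary slices outside Assumption \ref{as:2}, and we do not claim that the second term of $\EE_{n,R}$ is sharp. Finally, we have determined the exponent of the best design only for $q=0$ and for the two-node networks of Theorem \ref{thm:2}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adcock, B., Cardenas, J. M., and Dexter, N. (2023). CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. \emph{Advances in Neural Information Processing Systems}, 36.
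\item Bourdaud, G. (1991). Le calcul fonctionnel dans les espaces de Sobolev. \emph{Inventiones Mathematicae}, 104:435--446.
\item Brunel, N. J.-B., Clairon, Q., and d'Alch\'e-Buc, F. (2014). Parametric estimation of ordinary differential equations with orthogonality conditions. \emph{Journal of the American Statistical Association}, 109:173--185.
\item Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. \emph{Journal of the American Mathematical Society}, 12:981--1015.
\item Chen, S., Shojaie, A., and Witten, D. M. (2017). Network reconstruction from high-dimensional ordinary differential equations. \emph{Journal of the American Statistical Association}, 112:1697--1707.
\item Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. \emph{SMAI Journal of Computational Mathematics}, 3:181--203.
\item Dai, X. and Li, L. (2022). Kernel ordinary differential equations. \emph{Journal of the American Statistical Association}, 117:1711--1725. arXiv:2008.02915.
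\item Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.
\item D\~ung, D., Temlyakov, V., and Ullrich, T. (2018). \emph{Hyperbolic Cross Approximation}. Birkh\"auser.
\item Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. \emph{SIAM Journal on Numerical Analysis}, 8:158--177.
\item Gruhlke, R., Nouy, A., and Trunschke, P. (2024). Optimal sampling for stochastic and natural gradient descent. arXiv:2402.03113.
\item Henneuse, H. (2025). Pointwise minimax vector field reconstruction from noisy ODE. arXiv:2503.08355.
\item Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constructive Approximation}, 49:385--403.
\item Lin, Y. (2000). Tensor product space ANOVA models. \emph{Annals of Statistics}, 28:734--755.
\item Ma, W., Trusina, A., El-Samad, H., Lim, W. A., and Tang, C. (2009). Defining network topologies that can achieve biochemical adaptation. \emph{Cell}, 138:760--773.
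\item Pan, Y. and B\"olcskei, H. (2026). Recovering governing equations from solution data: Identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.
\item Paul, D., Peng, J., and Burman, P. (2016). Nonparametric estimation of dynamics of monotone trajectories. \emph{Annals of Statistics}, 44:2401--2432.
\item Sch\"otz, C. (2024). Nonparametric estimation of ordinary differential equations: Snake and stubble. arXiv:2407.14989.
\item Sch\"otz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.
\item Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}. Cambridge University Press.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10:1040--1053.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
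\item Unnikrishnan, J. and Vetterli, M. (2013). Sampling high-dimensional bandlimited fields on low-dimensional manifolds. \emph{IEEE Transactions on Information Theory}, 59:2103--2127.
\item Wu, H., Lu, T., Xue, H., and Liang, H. (2014). Sparse additive ordinary differential equations for dynamic gene regulatory network modeling. \emph{Journal of the American Statistical Association}, 109:700--716.
\item Zhang, T. and Simon, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{Annals of Statistics}, 50:2848--2871.
\end{list}}

\appendix
\section{Proofs}

\noindent
We write $\|\cdot\|$ for the $L_2$ norm with respect to Lebesgue measure. Constants are uniform over $F\in\BB$ and over initial states. By Sobolev embedding in each variable, the derivatives $\partial^\alpha F_j$ with $\max_k\alpha_k\le\beta-1$ are uniformly bounded and uniformly $1/2$-H\"older. They also lie within $C\delta$ of those of $F^0$. For small $\delta$, Gronwall's inequality shows that all trajectories from $\II$ stay a fixed distance from the boundary of $\XX$.

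\subsection{Proof of Theorem \ref{thm:1}}

\noindent
We prove the upper bound in Section \ref{sec:up} and the lower bound in Section \ref{sec:low}. Three auxiliary lemmas are in Section \ref{sec:aux}.

\subsubsection{Upper bound}\label{sec:up}

\noindent
The basis functions of level $m$ have supports with bounded overlap. They satisfy $\psi^2\le C2^{|m|}$ and $|\nabla\psi|^2\le C2^{|m|+2\max_km_k}$. Summing over the levels gives, at every point,
\begin{equation}\label{eq:basis}
\sum_{\psi\in\Psi_M}\psi^2\le CM(1+\log M),\qquad \sum_{\psi\in\Psi_M}|\nabla\psi|^2\le CM^3.
\end{equation}
Let $f_m$ be the part of $f=\chi F_j$ at level $m$, and let $P_M$ be the orthogonal projection on $V_M$. Since $\chi_1$ is orthogonal to all wavelets, \eqref{eq:anova} gives $f_m=0$ whenever $m$ has more than two nonzero entries. The wavelet characterization of Sobolev spaces, applied in each variable, gives $\sum_m4^{\beta|m|}\|f_m\|^2\le C$. As $\beta\ge2$,
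\begin{equation}\label{eq:approx}
\|f-P_Mf\|\le CM^{-\beta},\qquad \|\nabla P_Mf\|_\infty\le C\sum_m2^{(3/2-\beta)|m|}\le C.
\end{equation}

For later use, we allow any density $\pi$ of initial states and any weight $v\le1$ with $c\le v\pi\le C$ almost everywhere on $\II$. Define the measure $\mu$ by
\[
\int g\,d\mu=\E\Big\{v(x(0))\int_0^1t(1-t)g(x(t))dt\Big\}.
\]
By Liouville's formula, the Jacobian determinant of the flow is bounded above and away from zero. Each point of $Q^+$ is reached from $\II$ at every time in a fixed interval $[0,t_*]$. Hence the density of $\mu$ is at most a constant $C_\mu$, and at least a constant $c_\mu>0$ on $Q^+$. These constants remain valid when $\delta$ is decreased.

Steps 1 and 2 use only the following conditions, for each sieve size $M$ in use, each $g\in V_M$ and each trajectory $x$. The weights $w_u$ may depend on $M$.
\begin{itemize}
\item[(W1)] Each $w_u$ is Lipschitz on $Q^+$ with constant at most $CM^{1/2}$.
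\item[(W2)] $\sum_u\|(1-w_u)g_u\|\le c_\mu\|g\|/(2C_\mu)$.
\item[(W3)] $v(x(0))\int_0^1(w_ug_u)^2(x(t))dt\le CK(M)\|g_u\|^2$ for every $u$.
\end{itemize}

\bigskip\noindent
\textbf{Step 1: Analyzing one update.}
Condition on the earlier experiments. Write $M=M_r$, $\gamma=A/r$, $e=\widehat f_{r-1}-P_Mf$ and $e^+=\widehat f_r-P_Mf$. Both errors lie in $V_M$, because $M_r$ is nondecreasing. Let $\|\cdot\|_*$ be the norm of $\langle\cdot,\cdot\rangle_*$. For $g\in V_M$, define functions of time by
\[
Xg=g(x(\cdot)),\qquad Tg=\sum_u(w_ug_u)(x(\cdot)).
\]
Define $\widehat X$ and $\widehat T$ in the same way from $\widehat x$, and put $d=\|\widehat x-x\|$. By \eqref{eq:basis} and (W1), the $V_M$-valued map
\[
\Phi(x)=\sum_u\sum_{\psi\in\Psi_M^u}w_u(x)\psi(x)\,\psi
\]
has norm and Lipschitz constant at most $CM^{3/2}$. The same holds without the weights. Therefore
\begin{equation}\label{eq:pert}
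\begin{gathered}
\|(\widehat T-T)g\|_*+\|(\widehat X-X)g\|_*\le CM^{3/2}d\,\|g\|,\\
\E\|Tg\|_*^2+\E\|Xg\|_*^2\le C\|g\|^2.
\end{gathered}
\end{equation}
Lemma \ref{lem:traj} gives $\E\{d^4\mid x(0)\}\le C\varepsilon_n^2$. Since $M\le M_*$ and $\beta\ge2$, we also have
\begin{equation}\label{eq:small}
n^{-2}\le\varepsilon_n\le M^{-2\beta},\qquad M^3\varepsilon_n\le\varepsilon_n^{1/4}.
\end{equation}

Split $\widetilde y_j=\bar x_j+\zeta$ into the interpolants of the trajectory and of the errors. The update \eqref{eq:update} becomes
\[
e^+=e-\gamma\widehat T^*(\widehat Xe-B)+\gamma\widehat T^*\xi,
\]
where $B=\chi(\widehat x)\bar x_j'-(P_Mf)(\widehat x)$ and $\xi=\chi(\widehat x)\zeta'$. Given $x(0)$ and the odd-indexed observations, $\xi$ has mean zero. Hence
\begin{equation}\label{eq:expand}
\E\|e^+\|^2=\|e\|^2-2\gamma\Delta_1+\gamma^2\Delta_2+\gamma^2\Delta_3,
\end{equation}
where
\[
\Delta_1=\E\langle\widehat Te,\widehat Xe-B\rangle_*,\quad
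\Delta_2=\E\|\widehat T^*(\widehat Xe-B)\|^2,\quad
\Delta_3=\E\|\widehat T^*\xi\|^2.
\]

Since $\ddot x$ is bounded, $|\bar x_j'-\dot x_j|\le C/n$ except on the two end intervals. On those intervals the difference is bounded, and both their length and $t(1-t)$ are at most $2/n$. Thus $\|\bar x_j'-\dot x_j\|_*\le C/n$. Using $\chi(x)\dot x_j=f(x)$, \eqref{eq:approx} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:bias}
\|B\|_*\le\|(f-P_Mf)(x)\|_*+C(d+1/n),\qquad \E\|B\|_*^2\le CM^{-2\beta}.
\end{equation}

For $\Delta_1$, condition (W2) gives
\[
\E\langle Te,Xe\rangle_*=\int e^2d\mu-\sum_u\int(1-w_u)e_ue\,d\mu\ge\frac{c_\mu}2\|e\|^2.
\]
By \eqref{eq:pert}, \eqref{eq:small} and \eqref{eq:bias}, for large $n$,
\[
\Delta_1\ge\Big(\frac{c_\mu}2-C\varepsilon_n^{1/8}\Big)\|e\|^2-CM^{-\beta}\|e\|\ge\frac{c_\mu}4\|e\|^2-CM^{-2\beta}.
\]

For $\Delta_2$, condition (W3) and \eqref{eq:pert} bound the squared operator norm of $\widehat T$ by $C\{K(M)+M^3d^2\}$. Moreover,
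\[
\|\widehat Xe-B\|_*^2\le C\big\{\|Xe\|_*^2+\|(f-P_Mf)(x)\|_*^2+M^3d^2\|e\|^2+d^2+n^{-2}\big\}.
\]
Multiply these bounds and take the expectation, first given $x(0)$ and then over $x(0)$. The fourth moment bound on $d$ and \eqref{eq:small} yield
\[
\Delta_2\le CK(M)\big(\|e\|^2+M^{-2\beta}\big).
\]

For $\Delta_3$, put $H(t)=v(x(0))\,t(1-t)(\chi\Phi)(\widehat x(t))$. This function is Lipschitz and vanishes at both ends, so $\widehat T^*\xi=-\int_0^1H'\zeta$. Write $\zeta=\sum_i\epsilon_{ij}\phi_i$, where the interpolation weights $\phi_i$ are nonnegative, sum to one, and have integrals at most $C/n$. The Cauchy--Schwarz inequality and Lemma \ref{lem:traj} give
\[
\Delta_3=\sigma^2\E\sum_i\Big\|\int H'\phi_i\Big\|^2\le\frac Cn\E\int_0^1\|H'(t)\|^2dt\le\frac{CM^3}n\big(1+\E\|\widehat x'\|^2\big)\le\frac{CM^3}n.
\]

\bigskip\noindent
\textbf{Step 2: Solving the recursion.}
Let $\lambda=4\beta+2$. By construction, $\gamma K(M)\le1/A$. If $A$ is large enough, \eqref{eq:expand} and the three bounds give
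\[
\E\|e^+\|^2\le(1-\lambda/r)\|e\|^2+Cr^{-1}M_r^{-2\beta}+Cr^{-2}M_*^3/n.
\]
Put $a_r=\E\|\widehat f_r-f\|^2$. Add $\|f-P_Mf\|^2$ to both sides, and use Pythagoras' identity, \eqref{eq:approx} and $1-\lambda/r\le(1-1/r)^\lambda$. For $r\ge A^2$, we get
\[
r^\lambda a_r\le(r-1)^\lambda a_{r-1}+Cr^{\lambda-1}M_r^{-2\beta}+Cr^{\lambda-2}M_*^3/n.
\]
For $r<A^2$, we have $a_r=\|f\|^2\le C$. Suppose that $K(M)=M^{1/\kappa'}$ with $1\le\kappa'\le2$. Then $M_r^{-2\beta}\le M_*^{-2\beta}+Cr^{-2\beta\kappa'}$, and summing over $r$ gives
\begin{equation}\label{eq:master}
a_R\le C\Big(R^{-2\beta\kappa'}+M_*^{-2\beta}+\frac{M_*^3}{nR}\Big)\le C\big(R^{-2\beta\kappa'}+\EE_{n,R}\big).
\end{equation}
If $K(M)=M(1+\log M)$, then $M_r\ge\min\{M_*,cr/\log r\}$. The same sum gives \eqref{eq:master} with $(R/\log R)^{-2\beta}$ as its first term.

\bigskip\noindent
\textbf{Step 3: Verifying (W1) and (W2).}
If there is a stationary slice, then $w_u=1$ and both conditions are trivial. Suppose there is none. By semicontinuity and compactness, we can choose $\eta$ so that, for all $z\in[-\eta,1+\eta]^2$, no slice is stationary and $q_{kl}(z)\le q$. Condition (W1) holds because $D_u^{F^0}$ is Lipschitz.

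We claim that $D_u^{F^0}>0$ almost everywhere on each such slice $S=S_{kl}(z)$, where $u=\{k,l\}$. Slices carry $(p-2)$-dimensional Lebesgue measure, which is counting measure if $p=2$. Order the pair so that $F_l^0\not\equiv0$ on $S$. A nonzero analytic function on a box vanishes only on a null set. This proves the claim if $q\ge\beta$ or if $q_{kl}(z)=0$.

In the remaining case, let $i=q_{kl}(z)$, so that $1\le i\le q$. Taylor's formula gives
\begin{equation}\label{eq:factor}
F_k^0=(x_k-z_1)U_1+(x_l-z_2)^iU_2,
\end{equation}
where $U_1,U_2$ are smooth and $U_2=\partial_l^iF_k^0/i!$ on $S$. Along a solution starting on $S$, we have $x_l-z_2=tF_l^0(x(0))+O(t^2)$. Equation \eqref{eq:factor} and Gronwall's inequality then give $x_k-z_1=O(t^{i+1})$. Comparing the coefficients of $t^i$ in \eqref{eq:factor} shows that
\[
\LL_{F^0}^iF_k^0=(F_l^0)^i\,\partial_l^iF_k^0\quad\text{on }S.
\]
Hence $D_u^{F^0}\ge|F_l^0|^{i+1}|\partial_l^iF_k^0|$ on $S$, and the claim follows.

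Let $\omega_s(z)$ be the measure of $S_{kl}(z)\cap Q^+\cap\{D_u^{F^0}\le s\}$. It is upper semicontinuous in $z$, being the measure of a section of a compact set. By the claim it decreases to zero as $s\downarrow0$. By Dini's theorem, $\sup_z\omega_s(z)\to0$.

In the variables outside $u$, the function $g_u$ involves only a fixed finite set of bounded orthonormal functions of level zero. Thus $\sup_{S_{kl}(z)}g_u^2\le C\int_{S_{kl}(z)}g_u^2$. Integrating over $z$ gives
\[
\|(1-w_u)g_u\|^2\le C\sup_z\omega_s(z)\,\|g_u\|^2.
\]
Condition (W2) holds once $s$ is small. We fix such an $s$.

\bigskip\noindent
\textbf{Step 4: Verifying (W3).}
If there is a stationary slice, (W3) follows from the first bound in \eqref{eq:basis}. Suppose there is none. Take $\delta$ so small that $|D_u^F-D_u^{F^0}|\le s/4$ for all $F\in\BB$. This is possible because $D_u^F$ involves derivatives of order at most $\beta-1$. Then $D_u^F\ge s/4$ wherever $w_u>0$.

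We use the following sublevel set estimate (Carbery et al., 1999). If $h\in C^i$ and $|h^{(i)}|\ge\alpha>0$ on an interval, where $i\ge1$, then
\begin{equation}\label{eq:sub}
\text{the time that $h$ spends in any interval of length $L$ is at most }C_i(L/\alpha)^{1/i}.
\end{equation}

Let $q<\beta$. The time derivatives of $x$ up to order $q+1$ are uniformly bounded and equicontinuous. We can therefore split $[0,1]$ into a bounded number of intervals with the following property. If an interval contains a time at which $w_u(x(t))>0$, then, after possibly exchanging $k$ and $l$, there is an $i\le q$ such that
\[
|\dot x_l|\ge c\quad\text{and}\quad|d^{i+1}x_k/dt^{i+1}|\ge c
\]
on the whole interval. By \eqref{eq:sub}, the time within this interval that $(x_k,x_l)$ spends in a rectangle with sides $2^{-a},2^{-b}\le1$ is at most $C\min\{2^{-a/(q+1)},2^{-b}\}$.

For fixed $a+b=N$, these bounds decay geometrically on both sides of $b=N/(q+2)$. Their sum is thus at most $C2^{-N/(q+2)}$. Apply Lemma \ref{lem:trace} to the occupation measure of each such interval. It gives
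\[
\int_0^1(w_ug_u)^2(x(t))dt\le C\|g_u\|^2\sum_{2^N\le M}2^{N(q+1)/(q+2)}\le CM^{1/\kappa}\|g_u\|^2.
\]

If $q\ge\beta$, the same splitting gives only $|\dot x_l|\ge c$. The time in a rectangle is then at most $C2^{-b}$. Lemma \ref{lem:trace} gives the factor $C\sum_{2^{a+b}\le M}2^a\le CM$. This proves (W3) in all cases, and Step 2 gives the upper bounds.

\subsubsection{Lower bound}\label{sec:low}

\noindent
Choose $(k,l,z)$ attaining $q$, with a stationary slice if there is one. Let $J$ be the rectangle in the $(x_k,x_l)$ plane with center $z$ and half-sides $h_1,h_2$. Write $CJ$ for its dilation about $z$ by a fixed factor. Under a random design, the expected time that a trajectory spends in $CJ$ is $O(h_1h_2)$, by Liouville's formula. If every trajectory that enters $J$ spends time at least $\tau$ in $CJ$, then Markov's inequality and a union bound give
\begin{equation}\label{eq:hit}
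\mathbb P(\text{some trajectory enters }J)\le CRh_1h_2/\tau.
\end{equation}
By Lemma \ref{lem:bump}, it suffices to make this at most $1/2$ with $h_1h_2\asymp R^{-\kappa}$, for a system $F^1$ within $\delta/2$ of $F^0$. There are three cases.

First, let $q<\beta$, and take $F^1=F^0$. Taylor's formula gives
\[
|F_k^0(x)|\le C\big(|x_k-z_1|+|x_l-z_2|^q\big).
\]
Take $h_1=\tau^{q+1}$ and $h_2=\tau$. Within time $\tau$ of a visit to $J$, we have $|x_l-z_2|\le C\tau$. Gronwall's inequality then gives $|x_k-z_1|\le C\tau^{q+1}$. So \eqref{eq:hit} applies, and $\tau^{q+1}=c/R$ gives $h_1h_2\asymp R^{-\kappa}$.

Second, let the slice be stationary, and take $F^1=F^0$. Then $|F_k^0|+|F_l^0|\le C|(x_k,x_l)-z|$. If $h_1=h_2$, a trajectory that enters $J$ stays in $CJ$ throughout $[0,1]$. We take $\tau=1$ and $h_1h_2=c/R$.

Third, let $q\ge\beta$, with a slice that is not stationary. Let $U$ be the function obtained from $F_k^0$ by fixing $x_k=z_1$. It vanishes when $x_l=z_2$, so $U=U-U|_{x_l=z_2}$. The terms of \eqref{eq:anova} that do not involve $x_l$ cancel in this difference. Hence the product of $U$ with any smooth function of $x_l$ lies in $\HH$. Also, $U$ is $(x_l-z_2)^\beta$ times a smooth function. With $G$ as in Lemma \ref{lem:bump}, put
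\[
F_k^1=F_k^0-G\big((x_l-z_2)/h_0\big)U,
\]
and leave the other coordinates unchanged. The derivatives of the subtracted term that enter the $\HH$ norm are bounded uniformly in $h_0\le1$. They are supported in a slab of width $2h_0$. The norm is therefore $O(h_0^{1/2})$, and we fix $h_0$ to make it at most $\delta/2$.

Now $|F_k^1|\le C|x_k-z_1|$ whenever $|x_l-z_2|\le h_0/2$. Take $h_2=h_0/4$. A trajectory that enters $J$ stays in this slab for a fixed time $\tau>0$, and hence in $CJ$ by Gronwall's inequality. The choice $h_1=c/R$ completes the proof. \eop

\subsubsection{Auxiliary lemmas for Theorem \ref{thm:1}}\label{sec:aux}

\begin{lemma}\label{lem:traj}
For every $F\in\BB$ and every initial state in $\II$, we have $\|x\|_{H^{\beta+1}[0,1]}\le C$, $\E\|\widehat x-x\|^4\le C\varepsilon_n^2$ and $\E\|\widehat x'\|^2\le C$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:traj}}:
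The first bound is a composition estimate in the spirit of Bourdaud (1991). It suffices to treat smooth $F$, since the bound passes to uniform limits of trajectories. By the chain rule, the derivative of $x_j$ of order $\beta+1$ equals $\sum_k\partial_k^\beta F_j(x)\dot x_k^\beta$ plus bounded terms. Sobolev embedding in the other variables gives $|\partial_k^\beta F_j(x)|\le h(x_k)$ with $\|h\|\le C$. By the area formula,
\[
\int_0^1h(x_k)^2\dot x_k^{2\beta}dt\le C\int_0^1h(x_k)^2\dot x_k^2dt=C\int h(y)^2\sum_{t:\,x_k(t)=y}|\dot x_k(t)|\,dy.
\]
Between two times with $x_k(t)=y$ there is a zero of $\dot x_k$. The inner sum is therefore at most $\|\dot x_k\|_\infty+\int_0^1|\ddot x_k|\le C$.

Let $L$ be the number of spline pieces. Every spline $S$ satisfies $\|S'\|\le CL\|S\|$, and some spline $S_0$ satisfies
\[
\|x_k-S_0\|+L^{-1}\|\dot x_k-S_0'\|\le CL^{-\beta-1};
\]
see Schumaker (2007). Let $\|\cdot\|_n$ be the empirical norm on the odd-indexed times. For $g\in H^1[0,1]$, each of $\|g\|$ and $\|g\|_n$ is at most $C$ times the other plus $C\|g'\|/n$. Since $L=o(n)$, the two norms are equivalent on splines, and $\|x_k-S_0\|_n\le CL^{-\beta-1}$.

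The difference $\widehat x_k-S_0$ is the empirical projection of $x_k-S_0$ plus Gaussian noise on a space of dimension $O(L)$. Hence
\[
\E\|\widehat x_k-S_0\|^4\le C(L^{-2\beta-2}+L/n)^2\le C\varepsilon_n^2.
\]
Both remaining claims follow, the last because $L^2\varepsilon_n\le C$. \eop

\begin{lemma}\label{lem:trace}
Let $\nu$ be a finite measure on $\R^p$, and $u=\{k,l\}$. For integers $a,b\ge0$, let $\nu_{ab}$ be the supremum of $\nu\{x:(x_k,x_l)\in J\}$ over axis-parallel rectangles $J$ with sides $2^{-a}$ and $2^{-b}$. Then, for $g\in V_M$,
\[
\int g_u^2\,d\nu\le C\|g_u\|^2\sum_{2^{a+b}\le M}2^{a+b}\nu_{ab}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:trace}}:
Let $g_{ab}$ be the part of $g_u$ with $(m_k,m_l)=(a,b)$. The support of a basis function of this level projects into a bounded number of the rectangles $J$. Thus $\int\psi^2d\nu\le C2^{a+b}\nu_{ab}$. By bounded overlap,
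\[
\int g_{ab}^2\,d\nu\le C2^{a+b}\nu_{ab}\|g_{ab}\|^2.
\]
Now apply the triangle inequality in $L_2(\nu)$, the Cauchy--Schwarz inequality, and $\sum\|g_{ab}\|^2=\|g_u\|^2$. \eop

\begin{lemma}\label{lem:bump}
Fix a design and a system $F^1$ with $\max_j\|F_j^1-F_j^0\|_\HH\le\delta/2$. Let $J$ be a closed axis-parallel rectangle in the $(x_k,x_l)$ plane, with center $z\in[0,1]^2$ and half-sides $h_1,h_2\le1/2$. Suppose that, under $F^1$, all $R$ trajectories avoid $J$ with probability at least $1/2$. Then every estimator has maximal risk at least $c(h_1h_2)^{2\beta}$ over $\BB$, even if it observes the trajectories exactly.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:bump}}:
Let $G$ be a smooth function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put
\[
g(x)=c\delta(h_1h_2)^{\beta-1/2}\,G\Big(\frac{x_k-z_1}{h_1}\Big)G\Big(\frac{x_l-z_2}{h_2}\Big).
\]
For small $c$, we have $\|g\|_\HH\le\delta/2$. One quadrant of $J$ lies in $[0,1]^2$, so $\|g\|_{L_2(Q)}^2\ge c'(h_1h_2)^{2\beta}$. Obtain $F^2\in\BB$ by adding $g$ to one coordinate of $F^1$.

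Run both systems with the same errors and the same randomization. On the event that the trajectories of $F^1$ avoid $J$, the two data sets coincide, by uniqueness of solutions and induction on $r$. On this event, the two squared losses of any estimator sum to at least $\|g\|^2_{L_2(Q)}/2$. \eop

\subsection{Proof of Corollary \ref{cor:1}}

\noindent
If $F_k^0$ vanishes on $S_{kl}(z)$, then so does $\partial_iF_k^0$ for each $i\notin\{k,l\}$. Since the slice meets $Q$, node $k$ stalls and has no external regulator other than possibly $l$. Conversely, if such a node stalls, then $F_k^0$ vanishes on the slice through the stalling point. Thus $q=0$ exactly in case (a).

A stalling node without external regulators gives $q=\infty$. So does a pair as in (b), since it gives a stationary slice. Outside case (b) no slice is stationary, and $\partial_lF_k^0$ has no zero in $Q$ whenever $F_k^0$ vanishes on some $S_{kl}(z)$. Hence $q=1<\beta$ in case (c). \eop

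\subsection{Proof of Proposition \ref{prop:1}}

\noindent
By analyticity, there is an interval of values of $x_k$ in $[0,1]$ on which the integral of $(F_k^0)^2$ over the other coordinates of $Q$ is at least $c$. Put $h=(nR)^{-1/(2\beta+3)}$, and place $N\asymp1/h$ disjoint intervals $[s_i-h,s_i+h]$ in it. For $\theta\in\{0,1\}^N$ and a small constant $\alpha>0$, define
\[
\phi(y)=\alpha h^{\beta+1}\sum_i\theta_iG\Big(\frac{y-s_i}h\Big),\qquad F_k^\theta=\{1+\phi'(x_k)\}F_k^0,
\]
and $F_j^\theta=F_j^0$ for $j\ne k$. The form of $F_k^0$ ensures that $F_k^\theta\in\HH$. Also $\|F_k^\theta-F_k^0\|_\HH\le C\alpha\le\delta$, and
\[
\|F^\theta-F^{\theta'}\|_{L_2(Q)}^2\ge c\alpha^2h^{2\beta+1}\sum_i|\theta_i-\theta_i'|.
\]

Let $x$ solve the system $F^\theta$, and obtain $\widetilde x$ by replacing $x_k$ with $x_k-\phi(x_k)$. The derivative of this coordinate is $\{1-\phi'(x_k)^2\}F_k^0(x)$. Therefore
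\[
\widetilde x'=F^0(\widetilde x)+O(\alpha h^{\beta+1}),\qquad |\widetilde x-x|\le C\alpha h^{\beta+1}.
\]
By Gronwall's inequality, the solutions of $F^\theta$ and $F^0$ from the same initial state differ by at most $C\alpha h^{\beta+1}$.

For any sequential design, the chain rule now bounds the Kullback--Leibler divergence between the two laws of the data by $CnR\alpha^2h^{2\beta+2}\le C\alpha^2N$. The Varshamov--Gilbert lemma supplies $2^{N/8}$ vectors $\theta$ at mutual Hamming distance at least $N/8$. For small $\alpha$, Fano's inequality gives a maximal risk of at least $ch^{2\beta}$; see Tsybakov (2009, Chapter 2). \eop

\subsection{Proof of Theorem \ref{thm:2}}

\subsubsection{Upper bound}

\noindent
If $Q$ contains no equilibrium, then $q=1$ in part (b), and Theorem \ref{thm:1} gives the bound. Suppose that $Q$ contains an equilibrium. We treat (b) and (c) together.

There are finitely many equilibria in $Q$. Choose $\eta$ so that Assumption \ref{as:2} holds on $Q^+$ and $Q^+$ contains no others. For small $\delta$, the inverse function theorem gives each $F\in\BB$ exactly one equilibrium near each of them. Let $\rho(x)$ be the distance from $x$ to these equilibria of $F$. Then $|F|\le C\rho$ on $\XX$, while on $Q^+$,
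\begin{equation}\label{eq:rho}
|F|\ge c\rho,\qquad |\partial_2F_1|\ge c,\qquad |\partial_1F_2|\ge c.
\end{equation}
All sieve sizes used in Step 2 below are at most $\bar M=\min\{M_*,R^{3/2}\}$.

\bigskip\noindent
\textbf{Step 1: Locating the equilibria.}
Draw half of the experiments from a random design, and split them into batches of size $R'\asymp R^{4/5}$. Apply Theorem \ref{thm:1} to each batch, with $Q^+$ in place of $Q$. Since $\beta\ge2$ and $nR'\ge c(nR)^{4/5}$, each resulting estimate $\widetilde F$ satisfies
\[
\E\|\widetilde F-F\|_{L_2(Q^+)}^2\le h^4,\qquad\text{where } h^4=C\big(R^{-31/10}+M_*^{-3}\big).
\]
In particular, $h=o(\bar M^{-1/2})$ as $n,R\to\infty$.

Fix an equilibrium $z$ of $F$, and let $B(y,h)$ denote the disk of radius $h$ about $y$. Let $\widetilde z$ minimize $\|\widetilde F\|_{L_2(B(y,h))}$ over $y$ in a small fixed closed neighborhood of the corresponding equilibrium of $F^0$. With probability at least $3/4$, we have $\|\widetilde F-F\|_{L_2(Q^+)}\le2h^2$. On this event, \eqref{eq:rho} gives
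\[
ch|\widetilde z-z|\le\|F\|_{L_2(B(\widetilde z,h))}\le\|F\|_{L_2(B(z,h))}+4h^2\le Ch^2.
\]

Take coordinatewise medians over the batches, and let $\widehat\rho$ be the distance to the resulting points. By Hoeffding's inequality, $\|\widehat\rho-\rho\|_\infty\le Ch$ outside an event of probability at most $C\exp(-cR^{1/5})$. We truncate the final estimate at a fixed bound for $|F|$, so this event contributes negligibly to the risk. From now on we condition on a successful first stage.

\bigskip\noindent
\textbf{Step 2: Weighting the remaining experiments.}
For (c), keep the random design and take $v=1$ and $K(M)=M$. For (b), draw the initial states independently with density $\pi\propto\widehat\rho^{-2/3}$ on $\II$, and take
\[
v=(\widehat\rho/\mathrm{diam}\,\II)^{2/3},\qquad K(M)=M^{2/3}.
\]
In both cases $c\le v\pi\le C$. There is only one pair $u$. For a small constant $\theta>0$, we use the weight
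\[
w=\min\{1,(M^{1/2}\widehat\rho/\theta-1)_+\}.
\]
By \eqref{eq:master}, it remains to verify (W1) to (W3). Condition (W1) is clear.

The function $1-w$ is supported on a bounded number of disks of radius $2\theta M^{-1/2}$. Lebesgue measure on these disks has $\nu_{ab}\le C\theta M^{-1/2}2^{-\max(a,b)}$. Lemma \ref{lem:trace} gives
\[
\|(1-w)g\|^2\le C\theta M^{-1/2}\|g\|^2\sum_{2^{a+b}\le M}2^{\min(a,b)}\le C\theta\|g\|^2.
\]
We fix $\theta$ so that (W2) holds. For large $n$ and $R$, we then have $|\widehat\rho-\rho|\le\theta M^{-1/2}/2$ for all $M\le\bar M$.

For (W3), put $\rho_0=\rho(x(0))$. Equilibria are constant solutions, so Gronwall's inequality gives $\rho(x(t))\asymp\rho_0$ on $[0,1]$. We may assume that $w$ is positive somewhere on the trajectory. Then $\rho_0\ge cM^{-1/2}$, and hence $\widehat\rho(x(0))\le C\rho_0$.

The functions $\dot x/\rho_0$ and $\ddot x/\rho_0=\nabla F(x)\dot x/\rho_0$ are uniformly bounded and equicontinuous. Whenever $x(t)\in Q^+$, one coordinate $l$ has $|\dot x_l|\ge c\rho_0$, by \eqref{eq:rho}. For the other coordinate $k$, the identity
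\[
\ddot x_k=\partial_lF_k\,\dot x_l+\partial_kF_k\,\dot x_k
\]
gives $|\dot x_k|+|\ddot x_k|\ge c\rho_0$. Split $[0,1]$ into a bounded number of intervals, as in Step 4 of Section \ref{sec:up}. On each interval during which $x$ meets $Q^+$, \eqref{eq:sub} bounds the time in a rectangle with sides $2^{-a},2^{-b}$ by
\[
C\min\big\{(2^{-a}/\rho_0)^{1/2},\ 2^{-b}/\rho_0\big\}.
\]
When it is $|\dot x_k|$ that is bounded below, we have used $\min(1,y)\le y^{1/2}$.

For fixed $a+b=N$, these bounds decay geometrically away from the point where the two terms are equal. They sum to at most $C2^{-N/3}\rho_0^{-2/3}$. By Lemma \ref{lem:trace},
\[
\int_0^1(wg)^2(x(t))dt\le CM^{2/3}\rho_0^{-2/3}\|g\|^2.
\]
For (c), this is at most $CM\|g\|^2$, because $\rho_0\ge cM^{-1/2}$. For (b), multiplication by $v(x(0))\le C\rho_0^{2/3}$ gives $CM^{2/3}\|g\|^2$. This proves (W3), and hence both upper bounds.

\subsubsection{Lower bound}

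\noindent
The lower bound in (c) is part of Theorem \ref{thm:1}. For (a) and (b), fix any sequential design. Suppose that there are $N$ rectangles and that each trajectory of $F^0$ meets at most $L$ of them. Summing the probabilities of being met shows that some rectangle is met with probability at most $RL/N$. Lemma \ref{lem:bump} applies if $RL/N\le1/2$.

For (a), take a grid of $N\asymp\tau^{-2}$ squares of side $\tau$ in $[0,1]^2$. Trajectories have bounded length, so $L\le C/\tau$. The choice $\tau=c/R$ gives the bound $cR^{-4\beta}$.

For (b), let the nullcline of $x_k$ meet the interior of $Q$, and let $l$ be the other index. Since $\partial_lF_k^0\ne0$, the nullcline is locally a graph over $x_k$. Equilibria are isolated, so it contains a compact arc in the interior of $Q$ on which $F_l^0\ne0$. On this arc $\LL_{F^0}F_k^0=F_l^0\partial_lF_k^0\ne0$. Hence $|\ddot x_k|\ge c$ in a fixed neighborhood of the arc.

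Center $N\asymp\tau^{-2}$ rectangles on the arc, with half-sides $h_1=\tau^2$ and $h_2=\tau$ and with disjoint ranges of $x_k$. In these rectangles, $|\dot x_k|\le C\tau$. Split $[0,1]$ into a bounded number of intervals, so short that $|\ddot x_k|\ge c$ throughout any interval during which a rectangle is met. On such an interval $\dot x_k$ is monotone. The times with $|\dot x_k|\le C\tau$ therefore form a subinterval of length $O(\tau)$, during which $x_k$ moves by $O(\tau^2)$. Thus $L\le C$.

The choice $\tau^2=c/R$ gives the bound $c\tau^{6\beta}\asymp R^{-3\beta}$. \eop

\end{document}
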